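# A Short Proof of Wangkeeree's Convergence Theorem for a Countable Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree proved that a viscosity iteration in a real Hilbert space, when its iterates stay in the domain, converges strongly to a common fixed point of a sequence of nonexpansive mappings that also solves an inverse-strongly monotone variational inequality. We give a short, self-contained proof. It shows that every sufficiently late step either lands in a prescribed ball about the solution or reduces the distance to the solution by a definite factor. It needs no preliminary proof of boundedness or asymptotic regularity, and no lemma on recursive inequalities. We assume that the mappings converge pointwise to a mapping whose fixed points are exactly their common fixed points. The original conditions on differences of successive mappings and step sizes are dropped, and the other hypotheses are kept.

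2020 Mathematics Subject Classification: 47H09, 47J20, 47J25

Key words and phrases: Common fixed point, inverse-strongly monotone mapping, variational inequality, viscosity approximation, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $B:C\to H$, write

$$VI(B,C)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$

The fixed point set of a mapping $S$ is $F(S)$. We use the following terms.

(1) $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $f:C\to H$ is a *contraction with coefficient* $\beta\in(0,1)$ if it is $\beta$-Lipschitz.

(2) $B$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y\in C$.

(3) A bounded linear operator $A$ on $H$ is *strongly positive with coefficient* $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$. Self-adjointness is not required.

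For such $S$ and $B$, Yao and Yao [20] approximated a point of $F(S)\cap VI(B,C)$ by

$$y_n=P_C(x_n-\lambda_nBx_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)SP_C(y_n-\lambda_nBy_n). \tag{1.1}$$

Marino and Xu [12], building on the viscosity method of Moudafi [13], studied

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n. \tag{1.2}$$

Aoyama, Kimura, Takahashi and Toyoda [4] treated sequences $\{S_n\}$ of nonexpansive mappings for which

$$\sum_{n=1}^\infty\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty\quad\text{for every bounded } D\subset C. \tag{1.3}$$

Wangkeeree [17, Theorem 3.1] combined these three lines of work in a strong convergence theorem, restated below as Corollary 3.1, for the scheme

$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nP_C(y_n-\lambda_nBy_n).\end{cases} \tag{1.4}$$

That proof first bounds $\{x_n\}$ and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [16]. It then shows that several further residuals vanish, identifies weak cluster points by an argument based on maximal monotonicity, and ends with Xu's lemma [18].

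Shorter routes to theorems of this type are known. Maingé [11] showed that it can suffice to control the residuals at indices where the distance to the solution fails to decrease appreciably. This idea is now usually applied through the lemmas on real sequences of Saejung and Yotkaew [15] or He and Yang [9]; a recent variant is [6, Lemma 3.1]. General convergence theorems for sequences of quasinonexpansive mappings are given in [3, 5, 10]. Aoyama [1] uses one of them to treat a related scheme, and Aoyama and Kimura [2] transfer convergence from a constant anchor to a strongly monotone operator. These are the approaches closest to ours. Written out in full, the usual proof along these lines bounds the whole sequence, derives a recursive inequality, analyzes subsequences with small residual, and proves a lemma on real sequences by a distinction of cases.

We keep Maingé's idea of examining only the unfavorable indices, but choose them so that the boundedness step and the sequence lemma both disappear. With $z$ the expected limit and $\mu>0$ an explicit constant, we show that for each $\varepsilon>0$,

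$$\|x_{n+1}-z\|\le\max\{\varepsilon,\ (1-\mu\alpha_n)\|x_n-z\|\}\quad\text{for all large } n. \tag{1.5}$$

When $\sum\alpha_n=\infty$, convergence follows by iterating (1.5). At an index where (1.5) fails, a single inequality both bounds $x_{n+1}$ and separates it from the common solution set by a fixed hyperplane. Infinitely many failures would nevertheless produce a weak cluster point in that set. Only one residual is estimated, and the two constraints are separated only at the limit point.

The proof uses neither (1.3) nor the condition $\lambda_{n+1}-\lambda_n\to0$ of [17], provided that $\{S_n\}$ converges pointwise. Such a relaxation is to be expected from [3, 5]; the contribution here is the proof.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Only the following textbook facts are taken for granted. The point $P_Cx$ is the unique point of $C$ such that

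$$\langle x-P_Cx,\ y-P_Cx\rangle\le0\quad\text{for all } y\in C. \tag{2.1}$$

Consequently

$$\|P_Cx-P_Cy\|^2\le\langle x-y,\ P_Cx-P_Cy\rangle, \tag{2.2}$$

and $P_C$ is nonexpansive. For $x,y\in H$ and $t\in[0,1]$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.3}$$

A nonexpansive self-mapping of $C$ has a closed convex fixed point set. A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. We also use Banach's contraction principle.

Our only lemma is the known averagedness of the projected step (see, e.g., [8]). We include its proof.

**Lemma 2.1.** *Let $B:C\to H$ be $\alpha$-inverse-strongly monotone, let $0<\lambda<2\alpha$, and put $Q_\lambda=P_C(I-\lambda B)$. Then $F(Q_\lambda)=VI(B,C)$ and, for $x,y\in C$,*

$$\|Q_\lambda x-Q_\lambda y\|^2+\Big(1-\frac{\lambda}{2\alpha}\Big)\|(x-Q_\lambda x)-(y-Q_\lambda y)\|^2\le\|x-y\|^2. \tag{2.4}$$

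*In particular, $Q_\lambda$ is nonexpansive.*

*Proof.* The first assertion follows from (2.1). Put $u=x-y$, $v=Q_\lambda x-Q_\lambda y$ and $w=Bx-By$. Then $\langle w,u\rangle\ge\alpha\|w\|^2$, and (2.2) gives $\|v\|^2\le\langle u-\lambda w,v\rangle$. Hence

$$\begin{aligned}\|v\|^2+\|u-v\|^2-\|u\|^2&=2\langle v-u,v\rangle\le-2\lambda\langle w,v\rangle\\ &\le2\lambda\big(\|w\|\|u-v\|-\alpha\|w\|^2\big)\le\frac{\lambda}{2\alpha}\|u-v\|^2.\qquad∎\end{aligned}$$

## 3. Main results

Since $f$ and $B$ are defined only on $C$, the scheme (1.4) presupposes that its iterates lie in $C$. We apply $P_C$ to its last line. This changes nothing when (1.4) defines a sequence, and it gives a well-defined sequence in every case.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\to H$ be a contraction with coefficient $\beta\in(0,1)$, let $A$ be a strongly positive bounded linear operator on $H$ with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\beta$. Let $B:C\to H$ be $\alpha$-inverse-strongly monotone. Let $S_n:C\to C$ be nonexpansive mappings such that $Sx=\lim_nS_nx$ exists for each $x\in C$, and assume that*

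$$F(S)=\bigcap_{n=1}^\infty F(S_n),\qquad F:=F(S)\cap VI(B,C)\ne\emptyset.$$

*Let $\{\lambda_n\}\subset[a,b]\subset(0,2\alpha)$, and let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Given $x_1\in C$, define*

$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\\ x_{n+1}=P_C\big[\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nP_C(y_n-\lambda_nBy_n)\big].\end{cases} \tag{3.1}$$

*Then $x_n\to z$, where $z$ is the unique point of $F$ satisfying*

$$\langle(A-\gamma f)z,\ x-z\rangle\ge0\quad\text{for all } x\in F, \tag{3.2}$$

*or equivalently $z=P_F(I-A+\gamma f)(z)$.*

*Proof.* **The point $z$.** Put $\mu=(\bar\gamma-\gamma\beta)/3>0$. For all sufficiently small $t\ge0$ we have

$$\|I-tA\|^2\le1-2t\bar\gamma+t^2\|A\|^2\le(1-t(\bar\gamma-\mu))^2,$$

and therefore

$$\|I-tA\|+t\gamma\beta\le1-2\mu t. \tag{3.3}$$

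The pointwise limit $S$ is nonexpansive, so $F$ is closed and convex by Lemma 2.1. By (2.1), for every $t>0$ the solutions of (3.2) are exactly the fixed points of $P_F(I-tA+t\gamma f):F\to F$. For small $t>0$ this mapping is a contraction by (3.3). Thus $z$ exists and is unique, and $t=1$ gives the stated equivalence.

**The basic inequality.** Put

$$g=Az-\gamma f(z),\qquad d_n=\|x_n-z\|,\qquad q_n=1-\mu\alpha_n,\qquad T_n=S_nQ_{\lambda_n}^2.$$

Each $T_n$ is nonexpansive and fixes $z$. By (i) and (ii), we may confine attention to $n$ so large that $q_n\ge1/2$, $\beta_n<1$, and (3.3) holds for $t=\alpha_n/(1-\beta_n)$. Let $w_n$ be the vector in square brackets in (3.1). Then

$$w_n-z+\alpha_ng=\alpha_n\gamma(f(x_n)-f(z))+\beta_n(x_n-z)+((1-\beta_n)I-\alpha_nA)(T_nx_n-z).$$

By (3.3) with this $t$, the right side has norm at most

$$\big(\beta_n+(1-\beta_n)(1-2\mu t)\big)d_n=(1-2\mu\alpha_n)d_n\le q_n^2d_n.$$

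Since $x_{n+1}=P_Cw_n$, (2.1) gives $d_{n+1}^2\le\langle w_n-z,x_{n+1}-z\rangle$. Hence

$$d_{n+1}^2+\alpha_n\langle g,x_{n+1}-z\rangle\le q_n^2\,d_nd_{n+1}. \tag{3.4}$$

**The claim.** Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$d_{n+1}\le\max\{\varepsilon,\ q_nd_n\}\quad\text{for all } n\ge N. \tag{3.5}$$

This implies the theorem. Indeed, it gives $d_{n+1}\le\max\{\varepsilon,\ q_n\cdots q_Nd_N\}$, and the product tends to $0$ because $\sum\alpha_n=\infty$. So $\limsup d_n\le\varepsilon$ for every $\varepsilon>0$.

Suppose that the claim is false. Then $d_{n+1}>\varepsilon$ and $d_{n+1}>q_nd_n$ for all $n$ in an infinite set $J$. From now on $n\in J$, and all limits are taken along $J$. The right side of (3.4) is less than $q_nd_{n+1}^2$, so $\alpha_n\big(\langle g,x_{n+1}-z\rangle+\mu d_{n+1}^2\big)<0$. Thus

$$\langle g,x_{n+1}-z\rangle<-\mu d_{n+1}^2<-\mu\varepsilon^2. \tag{3.6}$$

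In particular $d_n<2d_{n+1}<2\|g\|/\mu$, so $x_n$, $f(x_n)$ and $T_nx_n$ are bounded along $J$.

The point $u_n=\beta_nx_n+(1-\beta_n)T_nx_n$ lies in $C$, so

$$\|x_{n+1}-u_n\|\le\|w_n-u_n\|=\alpha_n\|\gamma f(x_n)-AT_nx_n\|\to0.$$

Together with (2.3), this gives

$$\begin{aligned}\beta_n(1-\beta_n)\|x_n-T_nx_n\|^2&\le d_n^2-\|u_n-z\|^2=d_n^2-d_{n+1}^2+o(1)\\&\le(1-q_n^2)d_n^2+o(1)\to0.\end{aligned}$$

By (ii), $x_n-T_nx_n\to0$, and hence $x_{n+1}-x_n\to0$. Passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup p\in C$ and $\lambda_n\to\lambda\in[a,b]$. Then (3.6) yields $\langle g,p-z\rangle\le-\mu\varepsilon^2$. This contradicts (3.2) once we show that $p\in F$.

**The point $p$ lies in $F$.** Put $Q=Q_\lambda$ and $p'=SQ^2p$. By nonexpansiveness,

$$\|T_np-p'\|\le|\lambda_n-\lambda|\big(\|Bp\|+\|BQp\|\big)+\|S_nQ^2p-SQ^2p\|\to0.$$

Hence $\|x_n-p'\|\le\|T_nx_n-T_np\|+o(1)\le\|x_n-p\|+o(1)$, and

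$$\|p-p'\|^2=\|x_n-p'\|^2-\|x_n-p\|^2-2\langle x_n-p,\ p-p'\rangle\le o(1).$$

So $p=SQ(Qp)$. Since $SQ$ is nonexpansive and fixes $z$, we get $\|p-z\|\le\|Qp-z\|$. Now (2.4), with $x=p$ and $y=z$, forces $Qp=p$. Then also $Sp=p$, so $p\in F$. ∎

Wangkeeree's theorem is a special case.

**Corollary 3.1** ([17, Theorem 3.1]). *In addition to the hypotheses of Theorem 3.1, let $f(C)\subset C$, let $\lambda_{n+1}-\lambda_n\to0$, and let (1.3) hold. Then every sequence $\{x_n\}$ in $C$ generated by (1.4) converges strongly to the unique solution $z\in F$ of (3.2), and $z=P_F(I-A+\gamma f)(z)$.*

*Proof.* Since $x_{n+1}\in C$, we have $P_Cx_{n+1}=x_{n+1}$. Thus the sequence satisfies (3.1). ∎

Taking $A=I$, $\gamma=1$, $f\equiv u\in C$ and $S_n=S$, with $\alpha_n+\beta_n\le1$, recovers the theorem of Yao and Yao [20]: under the same parameter conditions, (1.1) converges strongly to $P_Fu$.

**Remark 3.1.** Two points concern the wording of [17, Theorem 3.1]. First, it calls $A$ a "strongly bounded" operator on $C$. We read this as strongly positive in the sense defined in [17, (1.1)], which is the property used in its proof. Second, it leaves the requirement $x_n\in C$ implicit, although this does not follow from the other hypotheses. For example, take $H=\mathbb R$, $C=[1,2]$, $B=0$, $A=S_n=I$, $f\equiv1$, $\gamma=1/2$, $x_1=1$ and $\alpha_1>0$. Then (1.4) gives $x_2=1-\alpha_1/2\notin C$. Corollary 3.1 covers every case in which (1.4) defines a sequence.

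**Remark 3.2.** Several ingredients of the proof are classical. The estimate (3.3) is the usual one in the hybrid steepest descent method [19]; compare [12]. The computation giving $p=p'$ is Opial's argument [14], and the passage from $p=SQ^2p$ to $p=Qp=Sp$ is the standard argument for fixed points of compositions (see [7]). The saving comes from testing (3.4) against (3.5). The resulting inequality (3.6) supplies both the boundedness and the contradiction, and (3.5) gives convergence directly.

## References

[1] K. Aoyama, Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space, arXiv:1709.08901.

[2] K. Aoyama and Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.

[3] K. Aoyama, Y. Kimura and F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, *J. Nonlinear Anal. Optim.* **3** (2012), 67–77.

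[4] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, *Nonlinear Anal.* **67** (2007), 2350–2360.

[5] K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.* **2014**, 2014:17.

[6] P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[7] R. E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.* **3** (1977), 459–470.

[8] P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, *J. Math. Anal. Appl.* **425** (2015), 55–70.

[9] S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* **2013**, Art. ID 942315.

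[10] S. A. Hirstoaga, Iterative selection methods for common fixed point problems, *J. Math. Anal. Appl.* **324** (2006), 1020–1035.

[11] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* **16** (2008), 899–912.

[12] G. Marino and H.-K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* **318** (2006), 43–52.

[13] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241** (2000), 46–55.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[15] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* **75** (2012), 742–750.

[16] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.* **305** (2005), 227–239.

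[17] R. Wangkeeree, An iterative approximation method for a countable family of nonexpansive mappings in Hilbert spaces, *Bull. Malays. Math. Sci. Soc. (2)* **32** (2009), 313–326.

[18] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc. (2)* **66** (2002), 240–256.

[19] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 473–504, North-Holland, Amsterdam, 2001.

[20] Y. Yao and J. C. Yao, On modified iterative method for nonexpansive mappings and monotone mappings, *Appl. Math. Comput.* **186** (2007), 1551–1558.
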